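# Antithetic sampling within families of particles: a square-root law for path degeneracy in strongly mixing models

Claude

*Autonomous unpublished manuscript*

**Abstract** Antithetic sampling has been used in sequential Monte Carlo to correlate siblings. We construct a coupling of selection and mutation under which the descendants of every past particle are antithetic simultaneously. The model is assumed to be strongly mixing, but the state space is general and no smoothness is needed. With $N$ particles, and uniformly in time, the expected number of ancestors $t$ generations back is of order $\max(1,N/\sqrt t)$, and bounded functionals of the last $t$ states are estimated with mean square error $O(\sqrt t/N)$. For horizons $3\le n\le N^2$, we show that $\sqrt n/N$ is the minimax rate for unnormalised path estimates among online particle methods that are unbiased at each step. For a version with blocks of size $\alpha$, where $\log N\ll\alpha\ll N$, family sizes converge to the gaps between coalescing Brownian motions. These gains are measured in particles and not in running time: each step uses of order $N^2$ auxiliary draws, as well as inner products of transition densities.

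**Keywords** Antithetic sampling · Coalescing Brownian motions · Genealogy · Minimax rate · Particle filter · Path degeneracy

## 1 Introduction

A particle filter approximates a Feynman–Kac flow by $N$ trajectories, which are repeatedly selected and extended (Del Moral 2004; Cappé et al. 2005). Selection duplicates some trajectories and discards others, so the early parts of the survivors eventually coincide. This is known as *path degeneracy*. For the usual resampling schemes and well-mixing models, lineages merge on the time scale $N$, as in Kingman's coalescent, which corresponds to about $N/t$ ancestors at lag $t$ (Jacob et al. 2015; Koskela et al. 2020, 2024; Brown et al. 2021). The variance of a smoothed additive functional over $t$ steps then grows like $t^2/N$ (Poyiadjis et al. 2011).

Bizjajeva and Olsson (2016) proposed to correlate negatively the offspring of a common parent. They gave a criterion under which this lowers the asymptotic variance, and suggested extending the coupling to selection. Their blocks are families of depth one, whereas path degeneracy comes from the fluctuations of deeper families.

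Under independent sampling, a family of $x$ particles changes by about $\sqrt x$ at each step, like a critical branching process. If its members were antithetic, it might change by $O(1)$, like a random walk. Its probability of surviving $t$ steps would then be of order $t^{-1/2}$ instead of $t^{-1}$. The difficulty is to control all families jointly, without knowing the future observations that determine their fitness.

We do this under the standard strong mixing assumption. In Sect. 2 we describe an equally weighted filter that differs from the standard one only in how its particles are coupled. The results, stated in Sect. 3, are as follows.

- A row of variables with comparable marginals can be coupled so that its sums over the intervals of *any* partition have a bounded covariance matrix (Theorem 1).
- The filter retains of order $N/\sqrt t$ ancestors at every lag $t\le N^2$ (Theorem 2).
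- Its mean square error on every window of length $t$ is $O(\sqrt t/N)$, uniformly in time and with no logarithmic loss (Theorem 3).
- For unnormalised estimates over the whole path, no online, stepwise unbiased method has a better worst-case rate (Theorem 4).
- With growing blocks, the family sizes are described by coalescing Brownian motions on an explicit clock (Theorem 5).

Section 4 treats state-space models, and the proofs are in the appendix.

Earlier couplings of selection and mutation improve the rate in $N$ at a fixed time, for regular models in Euclidean space (Gerber and Chopin 2015; Li et al. 2022). Our construction borrows from discrepancy theory. Its signs come from the triplet walk of Aden-Ali (2026), which builds on Liu et al. (2022) and attains the prefix bound of Kulkarni et al. (2024). Repeated halving is used by Dwivedi and Mackey (2024) and Bansal and Jiang (2025), and auxiliary orthogonal coordinates by Harshaw et al. (2024).

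The closest coupling result we know is that of Ercan (2026, Theorem 1.6), who obtains exact marginals and variance $O(N^{-2})$ for a sample average of bounded Hilbert space features. These results control one sum at a time. The new ingredient here is the joint bound over all partitions, Theorem 1(i).

### 1.1 Notation and definitions

Let $\mathsf X$ be a space with a countably generated σ-field, $\eta_0$ a probability measure on it, and $L_0,L_1,\dots$ finite kernels. Put

$$\gamma_n(dx_{0:n})=\eta_0(dx_0)\prod_{k<n}L_k(x_k,dx_{k+1}),\qquad \mathbb Q_n=\gamma_n/\gamma_n(1),$$

and let $\eta_n$ be the last marginal of $\mathbb Q_n$. We write $h_{k,n}=L_k\cdots L_{n-1}1$, with $h_{n,n}=1$. The *optimal kernel* is $R_k(x,\cdot)=L_k(x,\cdot)/L_k(x,\mathsf X)$. We make one assumption.

**(A1)** There are $\kappa\ge1$ and probability measures $\lambda_k$ such that $L_k(x,dy)=\ell_k(x,y)\lambda_k(dy)$ with $\kappa^{-1}\le \ell_k\le\kappa$.

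Multiplying $L_k$ by a constant changes nothing below. Unless stated otherwise, $c,C>0$ depend only on $\kappa$ and may change from line to line. We take $N\ge2$, write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and set $\operatorname{osc}F=\sup F-\inf F$.

The particles $\xi_k^1,\dots,\xi_k^N$ are trajectories, with empirical measure $\mathbb Q_k^N$ and last marginal $\eta_k^N$. Functions and kernels on $\mathsf X$ act on the last state. The history up to time $k$ is $\mathcal F_k$. To treat initialisation as an ordinary step, we start from $N$ dummy particles at time $-1$ and set $L_{-1}(x,\cdot)=\eta_0$.

## 2 Particle filter with antithetic families

### 2.1 Antithetic signs

Let $w_1,\dots,w_N$ be fixed vectors of norm at most one in a separable Hilbert space. A standard Gaussian vector $G$ means a sequence of independent standard normal coordinates, and $\langle G,w\rangle$ is the almost surely convergent series. Define

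$$p_w^\pm(G)=\tfrac13\min\{1,\exp(\mp\langle G,w\rangle-\|w\|^2/2)\}.$$

Moving from $G$ to $G\pm w$ with these probabilities is a Metropolis step, so it is reversible for the standard Gaussian law.

Aden-Ali (2026, Proposition 5 and Lemma 6) shows that, for any three positions $G^1,G^2,G^3$, one can sample $\delta^1,\delta^2,\delta^3\in\{-1,0,1\}$ such that

$$\mathbb P(\delta^a=\pm1)=p_w^\pm(G^a),\qquad \delta^1+\delta^2+\delta^3\in\{-1,1\}.$$

We start this *triplet walk* from three independent standard Gaussian vectors. At step $j$ it sets $G_j^a=G_{j-1}^a+\delta_j^aw_j$ and outputs $\varepsilon_j=\sum_a\delta^a_j$. Every $G_j^a$ is standard Gaussian, and

$$\mathbb E\varepsilon_j=0,\qquad \varepsilon_jw_j=\sum_{a=1}^3(G_j^a-G_{j-1}^a).\tag{1}$$

### 2.2 Coupling a row of variables

Let $\nu_1,\dots,\nu_N$ be probability measures on $\mathsf X$, and let $\varphi$ map $\mathsf X$ measurably into the unit ball of a separable Hilbert space $\mathsf H$. Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$. Set $r=\lceil\log_2N\rceil$ and $b_s=2^{-s/4}/3$. The coupling is the output of the following recursion at depth $s=0$.

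**Algorithm 1** Couple($s$)

1. If $s=r$, return independent variables $y_j\sim\nu_j$, $1\le j\le N$.
2. Otherwise, obtain $y'_{1:N}$ and $y''_{1:N}$ from two independent calls of Couple($s+1$).
3. Run a new triplet walk on $w_j=b_s(\varphi(y_j')-\varphi(y_j''),e_j)\in\mathsf H\oplus\mathbb R^N$.
4. Return $y_j=y_j'$ if $\varepsilon_j=1$, and $y_j=y_j''$ otherwise.

### 2.3 Antithetic selection and mutation

Let the block size $\alpha$ divide $N$. The main case is $\alpha=1$.

**Algorithm 2** Update from time $k$ to time $k+1$

1. Lay the particles in order around the circle $\mathbb R/N\mathbb Z$, giving particle $i$ an arc of length $L_k(\xi_k^i,\mathsf X)/\eta_k^N(L_k1)$. Let $i(u)$ be the particle whose arc contains $u$.
2. Draw $U$ uniformly on the circle and set $B_j=U+\alpha(\lceil j/\alpha\rceil-1)+[0,\alpha)$.
3. Draw $y_{1:N}$ by Algorithm 1, with
$$\nu_j=\frac1\alpha\int_{B_j}R_k(\xi_k^{i(u)},\cdot)\,du,\qquad \varphi(y)=\kappa^{-1}\ell_{k+1}(y,\cdot)\in L^2(\lambda_{k+1}).$$
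4. Independently for each $j$, draw $u_j\in B_j$ with density proportional to $\ell_k(\xi_k^{i(u)},y_j)/L_k(\xi_k^{i(u)},\mathsf X)$.
5. Form the trajectories $(\xi_k^{i(u_j)},y_j)$ and number them in the order of the $u_j$, starting from $U$.

By Theorem 1 below, $y_j\sim\nu_j$. Hence $u_j$ is uniform on $B_j$, and given $u_j$ the state $y_j$ has law $R_k(\xi_k^{i(u_j)},\cdot)$. After averaging over $U$, and before renumbering, each offspring has the same conditional law as in the multinomial filter. With independent $y_j$, the algorithm would be a form of stratified resampling (Kitagawa 1996).

Step 5 preserves cyclic order. The descendants of any past particle therefore form an *arc*, by which we also mean a cyclic interval of indices. The algorithm never needs to inspect the genealogy.

## 3 Theoretical results

### 3.1 Properties of Algorithm 1

**Theorem 1** *Suppose that $\epsilon\le d\nu_j/d\lambda\le\epsilon^{-1}$ for all $j$, for some probability measure $\lambda$ and some $\epsilon>0$. Then Algorithm 1 returns $y_j\sim\nu_j$. For $\theta\in\mathsf H$ and an interval $I$ of indices, put $S_I=\sum_{j\in I}\langle\theta,\varphi(y_j)-\nu_j\varphi\rangle$. The following hold for $p\ge2$, with $C$ depending only on $\epsilon$.*

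*(i) For every partition of $\{1,\dots,N\}$ into intervals and all real numbers $c_I$,*

$$\operatorname{Var}\Big(\sum_Ic_IS_I\Big)\le C\|\theta\|^2\sum_Ic_I^2.$$

*(ii) For every interval, $\|S_I\|_p\le C\sqrt p\,\|\theta\|$.*

*(iii) For $f_j\in L^2(\nu_j)$, we have $\operatorname{Var}\sum_jf_j(y_j)\le C\sum_j\nu_j(f_j^2)$. For bounded $f_j$ with values in a separable Hilbert space,*

$$\Big\|\sum_j\{f_j(y_j)-\nu_jf_j\}\Big\|_p\le C\sqrt p\,\Big(\sum_j\sup\|f_j\|^2\Big)^{1/2}.$$

For independent variables, each term in (i) would carry the factor $|I|$. Deducing (i) from (ii) by the triangle inequality would lose a factor equal to the number of intervals.

### 3.2 Properties of Algorithm 2

For $0\le m\le n$, write $t=n-m+1$. Let $K_{m,n}$ be the number of particles at time $m$ that have descendants at time $n$.

**Theorem 2** *Assume (A1) and let $\alpha=1$. For all $m\le n$,*

$$c\max(1,N/\sqrt t)\le \mathbb EK_{m,n}\le C\max(1,N/\sqrt t),\qquad \mathbb EK_{m,n}^{-2}\le Ct/N^2.$$

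*In particular, the population has a common ancestor at time $m$ with probability at most $Ct/N^2$.*

Many surviving ancestors do not by themselves imply accurate estimates, since the errors of different families could be correlated. Theorem 1(i) rules this out.

**Theorem 3** *Assume (A1) and let $\alpha=1$. For all $m\le n$ and every bounded measurable function $F$ of $x_{m:n}$,*

$$\mathbb E(\mathbb Q_n^NF-\mathbb Q_nF)^2\le C\frac{\sqrt t}{N}\operatorname{Var}_{\mathbb Q_n}(F)+C(\operatorname{osc}F)^2e^{-cN^2/t}.\tag{2}$$

*In particular, the left-hand side is at most $C(\operatorname{osc}F)^2\sqrt t/N$.*

### 3.3 Optimality

**Definition 1** An *online unbiased $N$-particle method* produces, for each flow, adapted nonnegative measures $\gamma_k^N$ on $\mathsf X^{k+1}$ with at most $N$ atoms, such that

$$\mathbb E\gamma_0^N=\eta_0,\qquad \mathbb E[\gamma_{k+1}^N\mid\mathcal F_k]=\gamma_k^N\otimes L_k.$$

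The law of $(\gamma_0^N,\dots,\gamma_k^N)$ may depend on the flow only through $\eta_0,L_0,\dots,L_k$.

The definition allows arbitrary weights, proposals and couplings, unlimited computation, and knowledge of the horizon. Algorithm 2 qualifies, with $\gamma_n^N=\mathbb Q_n^N\prod_{k<n}\eta_k^N(L_k1)$. Define

$$\mathcal R(n,N)=\inf\sup\ \mathbb E\Big(\frac{\gamma_n^N(F)}{\gamma_n(1)}-\mathbb Q_nF\Big)^2,$$

where the infimum is over these methods, and the supremum is over flows satisfying (A1) and functions with $|F|\le1$.

**Theorem 4** *For $\kappa\ge2$ and $3\le n\le N^2$,*

$$\frac{\sqrt n}{512N}\le\mathcal R(n,N)\le C\frac{\sqrt n}{N}.$$

*Algorithm 2 with $\alpha=1$ attains the upper bound for all these $n$ simultaneously.*

*Remark 1* The lower bound is a worst-case statement about unnormalised estimates, and the difficult models depend on $n$ and $N$. It does not cover backward sampling (e.g. Olsson and Westerborn 2017), which changes past ancestry and achieves better rates for additive functionals.

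### 3.4 Scaling limit of the family sizes

Under (A1) the limit $\chi_k=\lim_n\eta_k(h_{k,n}^2)/\eta_k(h_{k,n})^2$ exists and lies in $[1,\kappa^2]$; see Sect. A.2. Fix $m$, and let $\tau_N(s)$ be the largest $t$ such that

$$\frac{\alpha}{6N^2}\sum_{k=m+1}^{m+t}\chi_k\le s.$$

**Theorem 5** *Assume (A1). Let $N\to\infty$, with $\alpha$ dividing $N$, $\alpha/\log N\to\infty$ and $\alpha/N\to0$. Split the indices at time $m$ into a fixed number of deterministic consecutive arcs of sizes $Nz_a+o(N)$, where $z_a>0$. Let $X_a^N(s)$ be the fraction of particles at time $m+\tau_N(s)$ that descend from arc $a$.*

*Then $X^N$ converges in law, in the Skorokhod space, to the vector of gaps between coalescing standard Brownian motions on $\mathbb R/\mathbb Z$ with initial gaps $(z_a)$.*

These motions are independent until they meet and move together afterwards (Arratia 1979). They take the place of the Wright–Fisher diffusion associated with Kingman's coalescent.

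## 4 Application to state-space models

Consider a hidden chain with transition density $q$ with respect to a probability measure $\lambda$, where $q$ is bounded above and away from zero. Let $g_k$ be the likelihood of the observation at time $k$.

For the predictor flow, $L_k(x,dy)=g_k(x)q(x,y)\lambda(dy)$. Assumption (A1) holds if $\sup g_k/\inf g_k$ is bounded in $k$. Algorithm 2 is then a coupling of the bootstrap filter, and its particles at time $k$ use only the observations up to time $k$. The models in the proof of Theorem 4 are finite-state models of this form.

For the filter flow, $L_k(x,dy)=q(x,y)g_{k+1}(y)\lambda(dy)$. Taking $\lambda_k\propto g_{k+1}\lambda$, we need only $0<\lambda(g_{k+1})<\infty$. Algorithm 2 is then a coupling of the fully adapted filter, run with a delay of one observation.

**Corollary 1** *Assume (A1) and let $\alpha=1$. Let $F=\sum_{k=m}^{n-1}f_k(x_k,x_{k+1})$ with $|f_k|\le1$. If $t\le cN^2/\log N$, then*

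$$\mathbb E(\mathbb Q_n^NF-\mathbb Q_nF)^2\le Ct^{3/2}/N.$$

Indeed, the Doeblin property in Sect. A.2 gives $\operatorname{Var}_{\mathbb Q_n}F\le Ct$, and in this range the second term of (2) is at most $Ct^{3/2}/N$.

## 5 Conclusion

In strongly mixing models, a change of coupling alone extends the lifetime of a particle genealogy to order at least $N^2$ and gives error $O(\sqrt t/N)$ on every window. This rate is optimal in the sense of Theorem 4.

Our construction draws between $N^2$ and $2N^2$ candidates per step and evaluates inner products in $L^2(\lambda_{k+1})$. It therefore determines what $N$ retained trajectories can achieve, and we make no claim that it saves running time. We have not proved a scaling limit for $\alpha=1$, or treated models without (A1).

## A Proofs

### A.1 Proof of Theorem 1

*Step 1: marginals, (ii) and (iii).* Given the two subcalls, each sign is fair by (1). Induction on the depth gives $y_j\sim\nu_j$.

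For a call, let $S=\sum_j\{f_j(y_j)-\nu_jf_j\}$, and let $S',S''$ be the same sums for its subcalls. Then

$$S=\tfrac12(S'+S'')+\tfrac12T,\qquad T=\sum_j\varepsilon_j\{f_j(y_j')-f_j(y_j'')\}.$$

At the root, therefore,

$$S=2^{-r}\sum_{\text{depth }r}S+\sum_{s<r}2^{-s-1}\sum_{\text{depth }s}T.\tag{3}$$

The $2^s$ terms at depth $s$ are independent and centred.

We use two standard moment bounds in Hilbert space. A centred Gaussian vector has $L^p$ norm at most $C\sqrt p$ times its $L^2$ norm. A sum of independent centred vectors bounded by numbers $a_i$ has $L^p$ norm at most $C(p\sum a_i^2)^{1/2}$. Since $2^r\ge N$, independence shows that the first term of (3) satisfies (i), (ii) and (iii).

For the other terms, condition on all deeper calls. In the setting of (ii), formula (1) expresses $b_sT$ as a sum of six Gaussian variables, each of variance $\|\theta\|^2$.

In the setting of (iii), $b_s\varepsilon_j$ is the $j$th auxiliary coordinate of $\sum_a(G_N^a-G_0^a)$. Hence $b_sT$ is a sum of six Gaussian vectors, each with second moment $\sum_j\|f_j(y_j')-f_j(y_j'')\|^2$.

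In both cases, summing over the independent walks at depth $s$ again gives six Gaussian terms. Since $\sum_s2^{-s/2}/b_s<\infty$, Minkowski's inequality proves (ii) and (iii). For (i), it remains to show, for a single call, that

$$b_s^2\,\mathbb ET^2\le C\|\theta\|^2\sum_Ic_I^2\tag{4}$$

when $f_j=c_j\langle\theta,\varphi\rangle$, where $c_j=c_I$ for $j\in I$.

*Step 2: conditional densities.* For a call, let $\mathcal P_j$ be generated by the initial Gaussian vectors and by all draws and steps with indices at most $j$, in this call and all calls below it. We claim that, given $\mathcal P_{j-1}$, the output $y_j$ has a density $\rho$ with respect to $\lambda$ such that

$$\sup_y\mathbb E[1/\rho(y)]\le C.\tag{5}$$

At depth $r$ this holds with constant $1/\epsilon$.

At depth $s<r$, let $\rho',\rho''$ be the conditional densities for the subcalls. Let $\pi^\pm(y,z)$ be the probability that $\varepsilon_j=\pm1$, given the current positions of the walk and $(y_j',y_j'')=(y,z)$. Then

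$$\rho(y)=\rho'(y)\int\rho''(z)\pi^+(y,z)\lambda(dz)+\rho''(y)\int\rho'(z)\pi^-(z,y)\lambda(dz).\tag{6}$$

Since $\sum_ap_w^\mp(G^a)\le1$, we have $2\pi^\pm\ge\sum_ap_w^\pm(G^a)$. By convexity,

$$\frac1{2\pi^\pm}\le\frac13\sum_a\exp\big(|\langle G_{j-1}^a,w\rangle|+\|w\|^2/2\big).$$

Given the two subcalls, each $G_{j-1}^a$ is standard Gaussian. For fixed $(y,z)$, the right-hand side thus has conditional expectation at most $e^{Cb_s}$.

Write (6) as the average of two terms involving $2\pi^\pm$. Apply Jensen's inequality for $x\mapsto1/x$ to this average, and then to the probability measures $\rho''\lambda$ and $\rho'\lambda$. This gives

$$\mathbb E[1/\rho(y)]\le e^{Cb_s}\,\mathbb E[1/\rho'(y)].$$

As $\sum_sb_s<\infty$, (5) follows.

*Step 3: a variance identity.* Let $X_j$ be the $\mathsf H$-component of one of the three chains, and put $f(x)=\langle\theta,x\rangle$. By (1), $b_sT$ is the sum of three variables of the form

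$$Y=\sum_jc_j\{f(X_j)-f(X_{j-1})\}.$$

The $j$th auxiliary coordinate is neither read nor changed before step $j$. Given the subcalls, $(X_j)$ is therefore a Markov chain with standard Gaussian marginals and kernels $P_j=P_{y_j',y_j''}$, where $P_{y,z}$ does not depend on $j$.

In the rest of this proof, norms and inner products of functions refer to the Gaussian $L^2$ space. Each $P_{y,z}$ is self-adjoint on it, by reversibility. Its spectrum lies in $[-1/3,1]$, because the chain stays put with probability at least $1/3$.

Define

$$\psi_0=0,\qquad d_j=\psi_{j-1}-c_jf,\qquad \psi_j=c_jf+P_jd_j.$$

Telescoping gives

$$Y=\psi_N(X_N)+\sum_j\{d_j(X_{j-1})-P_jd_j(X_j)\}.$$

By reversibility, the $j$th summand has mean zero given $X_j,\dots,X_N$ and the subcalls. (This use of time reversal is in the spirit of Lyons and Zheng 1988.) All the terms are thus orthogonal, and

$$\mathbb EY^2=\mathbb E\|\psi_N\|^2+\sum_jD_j,\qquad D_j=\mathbb E\langle d_j,(1-P_j^2)d_j\rangle.\tag{7}$$

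*Step 4: a homogeneous chain.* Put $P=\iint P_{y,z}\lambda(dy)\lambda(dz)$. Define the deterministic quantities $\tilde\psi_j,\tilde d_j,\tilde D_j$ as above, with $P$ in place of every $P_j$. We claim that

$$\|\tilde\psi_N\|^2+\sum_j\tilde D_j\le8\|\theta\|^2\sum_Ic_I^2.\tag{8}$$

By (7), the left-hand side is the variance of $Y$ for the stationary chain with kernel $P$. The spectral measure of $f$ has mass $\|\theta\|^2$, so it suffices to consider one spectral value $z\in[-1/3,1]$.

The covariance matrix of the increments over the intervals then has diagonal entries $2(1-z^{|I|})$. For intervals $I,J$ separated by $g\ge0$ indices, the entry is

$$-(1-z^{|I|})(1-z^{|J|})z^g.$$

If $z\ge0$, the terms $(1-z^{|J|})z^g$ telescope on either side of $I$, so absolute row sums are at most $4$. If $z<0$, they are at most $8/3+2(4/3)^2\sum_{g\ge0}3^{-g}=8$. This proves (8).

*Step 5: comparison.* Put $v_j=\psi_j-\tilde\psi_j$. Then $v_{j-1}=d_j-\tilde d_j$ and $v_j=P_jd_j-P\tilde d_j$, so

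$$\mathbb E\|v_j\|^2-\mathbb E\|v_{j-1}\|^2=-D_j-\tilde D_j+2\mathbb E\langle(1-P_j)d_j,P\tilde d_j\rangle+2\mathbb E\langle d_j,(1-P)\tilde d_j\rangle.\tag{9}$$

The spectral bound gives $0\le1-P_j\le\frac32(1-P_j^2)$, and likewise for $P$.

Since $(y_j',y_j'')\sim\nu_j\otimes\nu_j$, we have $\mathbb E(1-P_j)\le\epsilon^{-2}(1-P)$. The Cauchy–Schwarz inequality for the form $1-P_j$ thus bounds the first cross term in (9) by $C(D_j\tilde D_j)^{1/2}$.

For the second cross term, note that $d_j$ depends only on outputs of the subcalls with indices below $j$. Hence

$$\mathbb E\iint\rho'(y)\rho''(z)\langle d_j,(1-P_{y,z})d_j\rangle\lambda(dy)\lambda(dz)\le\tfrac32D_j.$$

By (5) and the independence of the subcalls,

$$\mathbb E\iint\frac{\langle\tilde d_j,(1-P_{y,z})\tilde d_j\rangle}{\rho'(y)\rho''(z)}\lambda(dy)\lambda(dz)\le C\tilde D_j.$$

Cauchy–Schwarz bounds the second cross term by $C(D_j\tilde D_j)^{1/2}$ as well. Summing (9) now yields

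$$\mathbb E\|v_N\|^2+\tfrac12\sum_jD_j\le C\sum_j\tilde D_j.$$

Together with (7) and (8), this proves (4). □

### A.2 One-step estimates

Under (A1), $\sup h_{k,n}\le\kappa^2\inf h_{k,n}$. Under $\mathbb Q_n$ the states form a Markov chain with kernels $L_k(x,dy)h_{k+1,n}(y)/h_{k,n}(x)$. Their densities with respect to the probability measure proportional to $h_{k+1,n}\lambda_k$ lie in $[\kappa^{-2},\kappa^2]$.

Let $\Phi_{k,n}(\mu)$ be the normalisation of $\mu L_k\cdots L_{n-1}$. This Doeblin property gives

$$\|\Phi_{k,n}(\mu)-\Phi_{k,n}(\mu')\|_{\rm TV}\le2\varrho^{n-k},\qquad\varrho=1-\kappa^{-2}.\tag{10}$$

For $k\le p\le n$ we have $h_{k,n}(x)=h_{k,p}(x)\,\Phi_{k,p}(\delta_x)(h_{p,n})$. By (10), $h_{k,n}/\gamma_n(1)$ therefore converges uniformly to a function $h_{k,\infty}$, and $h_{k,\infty}=L_kh_{k+1,\infty}$.

Write $h_k=h_{k,n}$ for a fixed $n\le\infty$. For a function $G$ of an offspring and its parent, set

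$$s_k=\frac{\eta_k^N(h_k)}{\eta_k^N(L_k1)},\qquad \Delta_k(G)=\frac1{s_k}\sum_j(h_{k+1}G)(\xi_{k+1}^j)-\mathbb E\Big[\frac1{s_k}\sum_j(h_{k+1}G)(\xi_{k+1}^j)\,\Big|\,\mathcal F_k\Big].$$

For an arc $J$ of parents, $1_J$ indicates that the parent lies in $J$.

**Lemma 1** *Conditionally on $\mathcal F_k$, the following hold.*

*(a) $\|\Delta_k(1)\|_p\le C\sqrt p$ for $p\ge 2$, and $\|\Delta_k(1_J)\|_4\le C\sqrt\alpha$.*

*(b) $\operatorname{Var}\Delta_k(G)\le CN\,\mathbb E\,\mathbb Q_{k+1}^N(G^2)$.*

*(c) If $\alpha=1$ and the arcs $J$ are disjoint, then $\operatorname{Var}\Delta_k(\sum_Jc_J1_J)\le C\sum_Jc_J^2$.*

*(d) If $\alpha=1$ and $J$ is nonempty and covers at most half the circle, then $\operatorname{Var}\Delta_k(1_J)\ge c$.*

*Proof* We may condition on $U$, since this does not change the means. The densities $d\nu_j/d\lambda_k$ and the function $h_{k+1}/s_k$ take values in $[\kappa^{-2},\kappa^2]$. That function is either constant or equal to $\langle\theta,\varphi\rangle$, where $\theta=\kappa h_{k+2}/s_k$ has norm at most $\kappa^4$. So Theorem 1 applies.

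Theorem 1(iii) also holds for functions of $(u_j,y_j)$, because subtracting their conditional means given $y_j$ leaves conditionally independent centred terms. This proves (b).

The indices $j$ with $B_j$ contained in a given arc form at most two intervals. At most $2\alpha$ other indices have $B_j$ meeting the arc. Applying Theorem 1(ii) to the former and Theorem 1(iii) to the latter gives (a).

For (c), apply Theorem 1(i) to the blocks contained in a single arc, and Theorem 1(iii) to the rest. Each arc meets the latter blocks in total length at most two, so their second moments sum to at most $C\sum_Jc_J^2$.

For (d), let $z_j$ be the length of $B_j\cap J$. Given $U$ and $y_{1:N}$, the $u_j$ are independent with densities at least $\kappa^{-4}$. The variance is therefore at least $c\,\mathbb E\sum_jz_j(1-z_j)$. The arc has length at least $\kappa^{-2}$ and its complement has length at least one. The block containing its left endpoint thus contributes at least $c\int_0^{\kappa^{-2}}z(1-z)\,dz$. □

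Now follow the descendants $J_k$ of an arc, and define their weighted size

$$x_k=\sum_{i\in J_k}h_k(\xi_k^i)\big/\eta_k^N(h_k)\in[0,N].$$

The definitions give

$$x_{k+1}-x_k=\frac{\Delta_k(1_{J_k})-x_k\Delta_k(1)/N}{1+\Delta_k(1)/N}.\tag{11}$$

The numerator is centred and the denominator lies in $[\kappa^{-2},\kappa^2]$. By Lemma 1(a), conditionally on $\mathcal F_k$,

$$|\mathbb E(x_{k+1}-x_k)|\le C\sqrt\alpha/N,\qquad\|x_{k+1}-x_k\|_4\le C\sqrt\alpha.\tag{12}$$

If $\alpha=1$, then Lemma 1(a) and (d) give a constant $\delta_0>0$ such that

$$\mathbb E[(x_{k+1}-x_k)^2\mid\mathcal F_k]\ge c\quad\text{when }0<x_k\le\delta_0N.\tag{13}$$

### A.3 Proof of Theorem 2

Let $x_k^i$ be the weighted size of the family founded by particle $i$ at time $m$. Then $x_m^i\le\kappa^2$ and $\sum_ix_k^i=N$. By (12) and $x_k^i\le N$,

$$\mathbb E[(x_{k+1}^i)^3-(x_k^i)^3\mid\mathcal F_k]\le C(1+x_k^i).$$

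Hence $\mathbb E\sum_i(x_n^i)^3\le CNt$. Hölder's inequality gives $N^3\le K_{m,n}^2\sum_i(x_n^i)^3$, so $\mathbb EK_{m,n}^{-2}\le Ct/N^2$. The lower bound on $\mathbb EK_{m,n}$ follows from Jensen's inequality and $K_{m,n}\ge1$.

For the upper bound, we show that

$$\mathbb P(i\text{ has a descendant at time }m+v\mid\mathcal F_m)\le C/\sqrt v,\qquad1\le v\le N^2.\tag{14}$$

Take the horizon $m+v$, condition on $\mathcal F_m$, and count time from $m$. Put $a=\delta\sqrt v$, with $\delta\le\delta_0$ to be chosen. We may assume that $a$ exceeds a large constant, since otherwise (14) is trivial. Let $\sigma$ be the exit time of $x=x^i$ from $(0,a)$, capped at $v$. By (12) and (13),

$$\mathbb Ex_\sigma\le\kappa^2+C\mathbb E\sigma/N,\qquad\mathbb Ex_\sigma^2\ge(c-Ca/N)\mathbb E\sigma.$$

If $x_\sigma>2a$, the last increment exceeds both $a$ and $x_\sigma/2$. The fourth-moment bound in (12) therefore gives

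$$\mathbb Ex_\sigma^2\le2a\,\mathbb Ex_\sigma+Ca^{-2}\mathbb E\sigma.$$

As $a/N\le\delta$, these inequalities imply $(c-C\delta-Ca^{-2})\mathbb E\sigma\le2\kappa^2a$. For small $\delta$, we obtain $\mathbb E\sigma\le Ca$ and $\mathbb Ex_\sigma\le C$.

The survival probability is at most $\mathbb E\sigma/v+\mathbb Ex_\sigma/a$, which proves (14). Summing over $i$, and using monotonicity for $v>N^2$, completes the proof. □

### A.4 Proof of Theorem 3

We may assume $t\le N^2$, since otherwise the second term of (2) suffices.

*Step 1: the start of the window.* We first show that, for bounded $f$ on $\mathsf X$,

$$\sup_k\|\eta_k^Nf-\eta_kf\|_2\le C\sup|f|/\sqrt N.\tag{15}$$

Write the error as $\sum_{p=0}^k\{\Phi_{p,k}(\eta_p^N)-\Phi_{p-1,k}(\eta_{p-1}^N)\}(f)$. The $p$th term equals $\eta_p^N(h_{p,k}\bar f)/\eta_p^N(h_{p,k})$, where

$$\bar f(x)=\Phi_{p,k}(\delta_x)(f)-\Phi_{p-1,k}(\eta^N_{p-1})(f).$$

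The numerator is conditionally centred, and $|\bar f|\le2\varrho^{k-p}\sup|f|$ by (10). Lemma 1(b) now gives (15).

Let $\mathbb Q'$ be the law of $x_{m:n}$ for the flow started from $\eta_{m-1}^N$ at time $m-1$. For any starting measure, this law has density at most $\kappa^4$ with respect to the corresponding marginal of $\mathbb Q_n$. With $V=\operatorname{Var}_{\mathbb Q_n}F$, it follows that $\operatorname{Var}_{\mathbb Q'}F\le CV$.

If $m=0$, then $\mathbb Q'=\mathbb Q_n$. Otherwise put $f(x)=h_{m-1}(x)\,\mathbb Q_n(F-\mathbb Q_nF\mid x_{m-1}=x)$. Then $\eta_{m-1}f=0$ and $|f|\le C\sqrt V\inf h_{m-1}$. Since $\mathbb Q'F-\mathbb Q_nF=\eta^N_{m-1}f/\eta^N_{m-1}h_{m-1}$, (15) gives

$$\mathbb E(\mathbb Q'F-\mathbb Q_nF)^2\le CV/N.$$

We may thus condition on $\mathcal F_{m-1}$ and centre $F$ so that $\mathbb Q'F=0$.

*Step 2: two martingales.* Put $W_{m-1}=1$ and

$$W_{k+1}=W_k\{1+\Delta_k(1)/N\}=W_k\,\eta_{k+1}^N(h_{k+1})/s_k.$$

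Successive conditioning shows that, for a bounded function $G$ of $x_{m:k}$,

$$\mathbb E\big[W_k\,\mathbb Q_k^N(h_kG)/\eta_k^N(h_k)\big]=\mathbb Q'G.\tag{16}$$

Let $\sigma$ be the first time at which $W_k\notin[1/2,2]$. By Lemma 1(a), the stopped martingale has conditionally subgaussian increments of scale $C/N$. Hence

$$\mathbb P(\sigma\le n)\le2e^{-cN^2/t}.\tag{17}$$

Put $F_k=\mathbb Q'(F\mid x_{m:k})$ for $k\ge m$, and $F_k=0$ for $k<m$. The martingale $M_k=W_k\mathbb Q_k^N(h_kF_k)/\eta_k^N(h_k)$ satisfies

$$M_{m-1}=0,\qquad M_{k+1}-M_k=W_k\Delta_k(F_{k+1})/N,\qquad M_n=W_n\mathbb Q_n^NF.$$

In view of (17), it suffices to prove $\mathbb EM_{n\wedge\sigma}^2\le CV\sqrt t/N$.

*Step 3: decomposition by age.* Write

$$F_{k+1}=(F_{k+1}-F_{k-1})+\sum_{l\ge0}G_{k,l},\qquad G_{k,l}=F_{k-2^l}-F_{k-2^{l+1}}.$$

Only terms with $k-2^l\ge m$ are nonzero. Since $(F_k)$ is a martingale under $\mathbb Q'$,

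$$\sum_k\mathbb Q'\big[(F_{k+1}-F_{k-1})^2\big]\le CV,\qquad\sum_k\mathbb Q'(G_{k,l}^2)\le C2^lV.$$

This splits $M_{n\wedge\sigma}$ into martingales $M^*$ and $M^{(l)}$, for $2^l\le t$. Lemma 1(b), the bound $W_k\le\kappa^2W_{k+1}$ and (16) give $\mathbb E(M^*)^2\le CV/N$.

The function $G_{k,l}$ is constant on each family founded at time $p=k-2^l$, and these families are disjoint arcs. By Lemma 1(c),

$$\mathbb E\big[1_{\{\sigma>k\}}W_k^2\Delta_k(G_{k,l})^2\big]\le C\,\mathbb E\Big[1_{\{\sigma>p\}}\sum_iG_{k,l}(\xi_p^i)^2\,1\{i\text{ has a descendant at time }k\}\Big].$$

Condition on $\mathcal F_p$ and apply (14). Then use $W_p\ge1/2$ on $\{\sigma>p\}$, together with (16). The right-hand side is at most $CN2^{-l/2}\mathbb Q'(G_{k,l}^2)$.

Summing over $k$ gives $\mathbb E(M^{(l)})^2\le CV2^{l/2}/N$. By Minkowski's inequality,

$$\|M_{n\wedge\sigma}\|_2\le C(V/N)^{1/2}\sum_{2^l\le t}2^{l/4}\le C(V/N)^{1/2}t^{1/4}.$$

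This proves (2). The last assertion follows from $e^{-cz^2}\le C/z$ for $z>0$. □

### A.5 Proof of Theorem 4

*Upper bound.* Take $m=0$ in Sect. A.4, so that $W_n=\gamma_n^N(1)/\gamma_n(1)$. By Lemma 1(a), for $n\le N^2$,

$$\mathbb E(W_n-1)^2\le(1+C/N^2)^{n+1}-1\le C\sqrt n/N.$$

Since $|W_n\mathbb Q_n^NF-\mathbb Q_nF|\le|W_n-1|+|\mathbb Q_n^NF-\mathbb Q_nF|$, Theorem 3 gives the claim.

*Lower bound.* Let $K$ be the power of two in $[\sqrt n,2\sqrt n)$, and write $[K]=\{1,\dots,K\}$. Let $H$ be a $K\times K$ Hadamard matrix whose first column consists of ones, and let $\mathsf u$ be the uniform law on $[K]$.

The initial state is a uniform label in $\{1,\dots,512N\}$. States at odd times lie in $[K]$, and states at positive even times lie in $\{\pm1\}\times[K]$. Set $L_0(x,\cdot)=\mathsf u$ and, for $j\ge1$,

$$L_{2j-1}(a,\{(\sigma,b)\})=\frac{1+\sigma H_{ab}/2}{2K},\qquad L_{2j}((\sigma,b),\cdot)=(1+\sigma s_b^j/2)\,\mathsf u.$$

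Here $s_1^j=0$, and the other $s_b^j$ are independent fair signs. Below, $\mathbb E$ also averages over these signs. Every realisation satisfies (A1) with $\kappa=2$, if we put $\ell_k=1$ at states not visited at time $k$.

Let $J=\lfloor(n-1)/2\rfloor\ge n/4$. Direct calculation gives $\gamma_n(1)=1$, $h_0=1$ and, for $1\le j\le J$,

$$h_{2j-1}=1+\frac{Hs^j}{4K},\qquad h_{2j}(\sigma,b)=1+\sigma s_b^j/2.$$

Regard a fixed signed measure $d$ on $[K]$ as a row vector. Since $(dH)_1=d(1)$ and $\|dH\|^2=K\|d\|^2$,

$$\mathbb E\,d(h_{2j-1})^2=d(1)^2+\frac1{16K^2}\sum_{b\ge2}(dH)_b^2\ge\frac{\|d\|^2}{16K}.\tag{18}$$

Consider a method with finite risk. For each label $z$, put $M_j^z=\gamma_{2j}^N(1_{\{x_0=z\}}h_{2j})$, and let $V_j=\sum_z\mathbb E(M_j^z)^2$. For fixed signs, $M^z$ is a martingale, so $V_j$ is nondecreasing.

For $j<J$, let $\mu^z$ be the last marginal of the restriction of $\gamma_{2j+1}^N$ to $\{x_0=z\}$. For fixed signs,

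$$\mathbb E[\mu^z\mid\mathcal F_{2j}]=M_j^z\mathsf u,\qquad\mathbb E[M_{j+1}^z\mid\mathcal F_{2j+1}]=\mu^z(h_{2j+1}).$$

The law of $(\mu^z,M_j^z)$ does not depend on $s^{j+1}$. Jensen's inequality and (18) give

$$V_{j+1}-V_j\ge\frac1{16K}\sum_z\mathbb E\|\mu^z-M_j^z\mathsf u\|^2=\frac1{16K}\Big(\sum_z\mathbb E\|\mu^z\|^2-\frac{V_j}K\Big).$$

The measures $\mu^z$ have at most $N$ atoms altogether, and their total mass has mean one. By Cauchy–Schwarz, $\sum_z\mathbb E\|\mu^z\|^2\ge1/N$.

Thus either $V_J\ge K/(2N)$, or every increment is at least $1/(32KN)$. In both cases $V_J\ge\sqrt n/(256N)$.

Finally, let $F$ assign independent fair signs to the labels. The risk, averaged over $F$ and the model, equals

$$\sum_z\mathbb E\Big(\gamma_n^N(x_0=z)-\frac1{512N}\Big)^2\ge V_J-\frac1{512N}\ge\frac{\sqrt n}{512N}.$$

Some realisation of the model and of $F$ has at least this risk. □

### A.6 Proof of Theorem 5

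We use $h_k=h_{k,\infty}$.

*Step 1: local sampling errors.* For an interval $I$ of the circle at time $k$, put

$$\Lambda_k(I)=\int_IR_k(\xi_k^{i(u)},\cdot)\,du,\qquad\hat\Lambda_k(I)=\sum_{j:\,u_j\in I}\delta_{y_j}.$$

Fix $A>0$. We claim that, with probability tending to one,

$$\|(\hat\Lambda_k(I)-\Lambda_k(I))L_{k+1}\|_{\rm TV}\le C_A\sqrt{\alpha\log N}=o(\alpha)\tag{19}$$

for all $k\le m+N^2$ and all $I$ with $|I|\le A\alpha$.

First suppose that $|I|\le\alpha$ and that $I$ has endpoints in $U+\mathbb Z$. Apply Theorem 1(iii), as extended in the proof of Lemma 1, to $1_I(u)\varphi(y)$. At most $2\alpha$ indices contribute. With $p=6\log N$, Markov's inequality bounds the failure probability by $N^{-6}$.

There are $O(N^4)$ such pairs $(k,I)$, so a union bound applies. A general interval is a union of boundedly many such intervals and two end pieces. The end pieces are controlled by the masses of the unit cells containing them. This proves (19).

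*Step 2: local equilibrium.* Fix $\delta>0$. We next show that, with probability tending to one, for the same $k$ and all $|I|\le\alpha$,

$$\|\Lambda_k(I)-|I|\eta_{k+1}\|_{\rm TV}\le\delta\alpha.\tag{20}$$

Up to end pieces of bounded length, $I$ consists of the arcs of at most $\kappa^2|I|$ consecutive particles. Each block produces exactly $\alpha$ offspring. These particles are therefore the offspring of an interval $I'$ at time $k-1$, with $|I'|\le\kappa^2|I|+2\alpha$. By (19),

$$\Lambda_k(I)=\Lambda_{k-1}(I')L_k/\eta_k^N(L_k1)+o(\alpha).$$

Iterate this a fixed number $q$ of times. The main term has mass $|I|+o(\alpha)$, and by (10) its normalisation is within $2\varrho^q$ of $\eta_{k+1}$. If time $-1$ is reached first, its normalisation equals $\eta_{k+1}$. Taking $q$ large proves (20).

By (19) and (20), the sum of $h_{k+1}$ over the offspring of any block is $\alpha\eta_{k+1}(h_{k+1})(1+O(\delta)+o(1))$. An arc consists of whole blocks of offspring and at most $2\alpha$ other particles. Its fraction of the population and its weighted fraction $x_k/N$ thus differ by $o(1)$ in probability, uniformly over these times. It suffices to study weighted fractions.

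*Step 3: the variance of one increment.* Condition on $\mathcal F_k$, suppose that (20) holds at time $k$, and let $J$ cover a length between $\alpha$ and $N-\alpha$. Its endpoints then lie in different blocks.

In such a boundary block, let $z$ be the fraction covered by $J$, and put $p(y)=\mathbb P(u_j\in J\mid U,y_j=y)$. By (20),

$$\nu_j|p-z|\le2\delta,\qquad\|\nu_j-\eta_{k+1}\|_{\rm TV}\le\delta,\qquad s_k=\eta_{k+1}(h_{k+1})(1+O(\delta)).$$

Given $U$, the independent draws $u_j$ in this block therefore contribute

$$\alpha\,\nu_j\big(p(1-p)h_{k+1}^2\big)/s_k^2=\alpha\{z(1-z)\chi_{k+1}+O(\delta)\}$$

to the variance of $\Delta_k(1_J)$.

The conditional mean of $\Delta_k(1_J)$ given $(U,y_{1:N})$ has variance $O(1+\delta\alpha)$. Indeed, replacing $p$ by $z$ leaves at most four interval sums, which are bounded by Theorem 1(ii). The replacement error is bounded by Theorem 1(iii).

Since $z$ is uniform, $\mathbb E[z(1-z)]=1/6$. Adding the two boundary blocks and using (11), we obtain

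$$\mathbb E[(x_{k+1}-x_k)^2\mid\mathcal F_k]=\alpha\{\chi_{k+1}/3+O(\delta)+o(1)\}.\tag{21}$$

*Step 4: identification of the limit.* A bounded interval of rescaled time contains $O(N^2/\alpha)$ steps. By (12), the accumulated drift of a weighted fraction is $O(\alpha^{-1/2})$, and its increments have conditional fourth moments $O(\alpha^2/N^4)$. Burkholder's inequality and Kolmogorov's criterion give tightness. Every limit $X$ is a continuous martingale in the simplex.

Let $X_J$ be a sum of cyclically consecutive coordinates. Let $g$ be smooth, with $g''$ compactly supported in $(0,1)$. Taylor's formula and (21), with $\delta\downarrow0$, show that

$$g(X_J(s))-\int_0^sg''(X_J(v))\,dv$$

is a martingale. Also, $X_J$ is absorbed at $0$ and $1$, being a martingale in $[0,1]$. Hence

$$\langle X_J\rangle_s=2\int_0^s1\{0<X_J(v)<1\}\,dv.$$

By polarisation, these identities determine all brackets of $X$. They agree with those of the gaps between coalescing standard Brownian motions. The covariance rate is constant between successive times at which a coordinate reaches zero, so Lévy's characterisation, applied on each of these intervals, identifies the law. □
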